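\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Rb}{\overline{\mathbb R}}
\newcommand{\A}{\mathbb A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}

\title[Global uniform approximation by neural networks]{Global uniform approximation by neural networks with ReLU and sigmoidal activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which functions on $\R^n$ are limits of neural networks in the supremum norm over the whole space. This was known for sigmoidal networks with at least two hidden layers. We treat two-layer sigmoidal networks, and networks with ReLU and related unbounded activations. After a compactification of the input space, approximability of a bounded function by two-layer networks is decided by continuity and two identities, each involving four points at infinity. The defect in these identities gives the best possible error up to a factor depending only on $n$.
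\end{abstract}

\maketitle

\section{Introduction}

A feed-forward neural network alternates affine maps with a fixed nonlinear function $\sigma:\R\to\R$, its activation. Once trained, it returns a value at every point of $\R^n$, however far that point lies from the data. The classical universality theorems \cite{Cybenko89,Funahashi89,HSW89} control the error only on a prescribed compact set.

Let $\cX^0$ be the space of affine functions on $\R^n$, and put
\[
\cX^\ell:={\rm Span}\left(\{1\}\cup\{\sigma\circ N\,:\,N\in\cX^{\ell-1}\}\right)\quad(\ell\ge1).
\]
These are the networks with $\ell$ hidden layers of arbitrary finite width, and $\cX^1$ consists of the two-layer networks. Unless stated otherwise, $\sigma$ is continuous and has two different asymptotes:
\begin{equation}\label{eq:asym}
\lim_{t\to\pm\infty}\bigl(\sigma(t)-s_\pm t-r_\pm\bigr)=0,\qquad (s_+,r_+)\ne(s_-,r_-).
\end{equation}
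This covers the logistic sigmoid, $\tanh$, ${\rm ReLU}(t)=\max(t,0)$, leaky ReLU, ELU, softplus, GELU and SiLU.

Write $\|f\|:=\sup_{x\in\R^n}|f(x)|$, and let $\overline{\cX^\ell}$ be the set of all functions $f$, bounded or not, with $\inf_{N\in\cX^\ell}\|f-N\|=0$. Van Nuland \cite{vN24} asked exactly which functions can be approximated in this sense. He gave the answer for bounded $\sigma$ and $\ell\ge2$, and showed that it is different for $\ell=1$ when $n\ge2$. To our knowledge the problem has remained open for two-layer sigmoidal networks, which is Cybenko's original setting, and for ReLU at every depth.

We solve it by passing to a compactification on which every neuron is continuous. Put $\Rb:=[-\infty,\infty]$, identify $x\in\R^n$ with the family $(a\cdot x)_{a\in\R^n}$, and define
\[
\A:=\mbox{the closure of $\R^n$ in }\prod_{a\in\R^n}\Rb .
\]
This compact Hausdorff space is the \emph{astral space} of Dud\'ik, Schapire and Telgarsky \cite{DST22}. We write $\la a,\xi\ra$ for the $a$-th coordinate of $\xi\in\A$. The points $-\xi$ and $\xi+x$, for $x\in\R^n$, are defined coordinatewise. The set
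\[
L(\xi):=\{a\in\R^n\,:\,\la a,\xi\ra\mbox{ is finite}\}
\]
is a linear subspace on which $\la\cdot,\xi\ra$ is linear. Hence there is a unique $q(\xi)\in L(\xi)$ with $\la a,\xi\ra=a\cdot q(\xi)$ for all $a\in L(\xi)$.

Let $\cS$ be the space of functions on $\R^n$ that extend to real-valued continuous functions on $\A$. We use the same letter for a function and its extension. Let $\cT$ be the space of those $f\in\cS$ that satisfy the following two conditions.
\begin{enumerate}
\item[(A)] If $L(\xi)=L(\eta)$ and $q(\xi)=q(\eta)$, then
\[
f(\xi+x)-f(\xi)=f(\eta+x)-f(\eta)\quad(x\in\R^n).
\]
\item[(B)] If $L(\xi)=L(\eta)=\{0\}$, then
\[
f(\xi)+f(-\xi)=f(\eta)+f(-\eta).
\]
\end{enumerate}
Condition (A) says that the increments of $f$ at infinity depend on the linear forms that stay finite, and not on the way in which the others diverge. Condition (B) says that $f$ is odd up to a constant at the points where every nonzero linear form diverges. All of this can be read in terms of sequences, because $\A$ is first countable \cite{DST22}. For instance, $f\in\cS$ if and only if $f(x_j)$ has a finite limit whenever $a\cdot x_j$ converges in $\Rb$ for every $a$.

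Finally, put $\sigma^\infty(t):=s_+\max(t,0)+s_-\min(t,0)$. Let $\cH^0$ be the space of linear forms, and let
\[
\cH^\ell:={\rm Span}\{\sigma^\infty\circ h\,:\,h\in\cH^{\ell-1}\}
\]
be the space of networks with activation $\sigma^\infty$ and no biases. The main theorem is the following.

\begin{theorem}\label{thm:main}
For every $n\ge1$ and every $\sigma$ satisfying \eqref{eq:asym},
\[
\overline{\cX^1}=\cH^1\oplus\cT,\qquad \overline{\cX^\ell}=\cH^\ell\oplus\cS\quad(\ell\ge2).
\]
\end{theorem}

The component of $f$ in $\cH^\ell$ is $\lim_{\lambda\to\infty}f(\lambda x)/\lambda$, so the theorem is a test that can be applied to $f$ itself. For a sigmoid, $\cH^\ell=\{0\}$, and the closure of the two-layer networks is exactly $\cT$. For ReLU, $\cH^1$ consists of the finite sums $a_0\cdot x+\sum_j c_j|a_j\cdot x|$. If $\ell\ge\lceil\log_2(n+1)\rceil$, then $\cH^\ell$ consists of all positively homogeneous continuous piecewise linear functions \cite{ABMM18}. At intermediate depths the theorem reduces the problem to exact representation by ReLU networks \cite{HBDS21,R26}, a separate question that we do not address.

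The two identities also measure the error that no amount of width can remove. For $f\in\cS$, let $\alpha(f)$ and $\beta(f)$ be the suprema of the absolute difference between the two sides in (A) and in (B), respectively. Put $\Delta(f):=\max(\alpha(f),\beta(f))$.

\begin{theorem}\label{thm:dist}
For every $f\in\cS$,
\[
\tfrac14\,\Delta(f)\le\inf_{N\in\cX^1}\|f-N\|\le2^{n+1}\Delta(f).
\]
\end{theorem}

We do not claim that the factor $2^{n+1}$ is optimal. For two-layer networks the activation may also grow polynomially, as ${\rm ReLU}^k$ does.

\begin{theorem}\label{thm:poly}
Instead of \eqref{eq:asym}, assume that $\sigma$ is continuous and that $\sigma(t)-Q_\pm(t)\to0$ as $t\to\pm\infty$ for two different polynomials $Q_\pm$. Then $\overline{\cX^1}=\cX^1+\cT$.
\end{theorem}

We end the introduction with the sources of the method and some related results. Hatano, Ikeda, Ishikawa and Sawano \cite{HIIS20} proved a global universality theorem for two-layer ReLU networks on $\R$ in the norm $\sup|f(x)|/(1+|x|)$. They regard networks as continuous functions on $\Rb$, and examine an annihilating measure first on $\R$ and then at infinity. We follow this idea. In our setting nonzero annihilating measures do exist, and the task is to find all of them. We show that the four-point measures in (A) and (B) generate them in the weak-$*$ topology.

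The closest work is \cite{vN24}. By the Stone--Weierstrass theorem, $\cS$ is the closed algebra generated by the functions $\tanh(a\cdot x)$, so the case of bounded $\sigma$ and $\ell\ge2$ in Theorem \ref{thm:main} is van Nuland's theorem. He also treats bounded activations with equal limits at $\pm\infty$, and proves that functions vanishing at infinity are approximable; for sigmoids see also Ito \cite{Ito92}. Obstructions at infinity for threshold networks appear in \cite{BKP96}. Weighted norms and $L^p$-norms on unbounded domains are studied in \cite{CST23} and \cite{WQ19}.

\section{Proof of the main theorems}

The operation $\dotplus$, the points $\omega v$ and the direction $p(\xi)$ below come from \cite{DST22}. We prove the few facts that we need about them.

\begin{definition}
Let $\cR\subset\cS$ be the closed span of the ridge functions $\psi(a\cdot x)$, where $a\in\R^n$ and $\psi\in{\rm C}(\Rb)$. Let $B:=\R^n\sqcup S^{n-1}$ be the radial compactification, which $x\mapsto x/(1+|x|)$ identifies with the closed unit ball. For $v\in\R^n$, put $\omega v:=\lim_{t\to\infty}tv\in\A$. For $\xi,\zeta\in\A$, define $\xi\dotplus\zeta$ by
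\[
\la a,\xi\dotplus\zeta\ra:=
\begin{cases}
\la a,\xi\ra+\la a,\zeta\ra&(a\in L(\xi)),\\
\la a,\xi\ra&(a\notin L(\xi)).
\end{cases}
\]
\end{definition}

For fixed $\xi$, every coordinate of $\xi\dotplus\zeta$ is continuous in $\zeta$, and $\xi\dotplus x=\xi+x$ for $x\in\R^n$. Thus $\zeta\mapsto\xi\dotplus\zeta$ maps $\A$ into $\A$ and is the continuous extension of $x\mapsto\xi+x$. The definitions give
\begin{gather*}
L(\xi\dotplus\zeta)=L(\xi)\cap L(\zeta),\qquad L(\omega v)=v^\perp,\\
-(\xi\dotplus\zeta)=(-\xi)\dotplus(-\zeta),\qquad(\xi\dotplus\zeta)+x=\xi\dotplus(\zeta+x).
\end{gather*}
For each subspace $E\subset\R^n$ we fix a point $\xi_E$ with $L(\xi_E)=E$ and $q(\xi_E)=0$. One may take the $\dotplus$-sum of the points $\omega v$ over a basis of $E^\perp$, with $\xi_{\R^n}=0$.

\begin{lemma}\label{lem:p}
The identity of $\R^n$ extends to a continuous surjection $p:\A\to B$. The fibre over $x\in\R^n$ is $\{x\}$. The fibre over $v\in S^{n-1}$ is the closure of $\{\omega v+x:x\in\R^n\}$, and it contains a point $\xi$ with $L(\xi)=\{0\}$. Moreover $p(-\xi)=-p(\xi)$, and $p(\xi+x)=p(\xi)$ for $\xi\notin\R^n$.
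\end{lemma}

\begin{proof}
Let a net $x_\lambda\in\R^n$ converge to $\xi\in\A$. If $L(\xi)=\R^n$, then $\xi=q(\xi)\in\R^n$ and $x_\lambda\to\xi$ in $\R^n$. Otherwise $|x_\lambda|\to\infty$, and every cluster point $v$ of $x_\lambda/|x_\lambda|$ satisfies
\begin{equation}\label{eq:dom}
\la a,\xi\ra=+\infty\quad\mbox{whenever }a\cdot v>0.
\end{equation}
Two different unit vectors $v,v'$ cannot both satisfy \eqref{eq:dom}, as one sees by taking $a=\pm(v-v')$. So $x_\lambda$ converges in $B$ to a point that depends only on $\xi$. Since $B$ is regular, these limits define a continuous map $p$. Condition \eqref{eq:dom} is equivalent to $\xi=\omega v\dotplus\xi$, and every point $\omega v\dotplus\zeta$ satisfies it. Hence the fibre over $v$ is $\omega v\dotplus\A$, which is the stated closure and contains $\omega v\dotplus\xi_{\{0\}}$. The last two assertions follow from \eqref{eq:dom}.
\end{proof}

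In particular ${\rm C}(B)\subset\cS$. The functions that vanish at infinity lie in $\cT$, so Theorem \ref{thm:main} contains the universality of two-layer networks on compact sets.

The main step is to prove that $\cR=\cT$. We first find the members of $\cR$ that are continuous on $B$. Single ridge functions are usually not continuous there, but their averages are. Discretizing such averages is a standard device \cite{Barron93,vN24}.

\begin{lemma}\label{lem:avg}
For $\varphi\in{\rm C}_{\rm c}(\R^{n+1})$, the function
\[
F_\varphi(x):=\int_{\R^{n+1}}\varphi(a,b)\tanh(a\cdot x+b)\,da\,db
\]
belongs to $\cR\cap{\rm C}(B)$. Its value at $v\in S^{n-1}$ is $\int\varphi(a,b)\,{\rm sgn}(a\cdot v)\,da\,db$.
\end{lemma}

\begin{proof}
The continuity on $B$ and the boundary values follow from dominated convergence. Let $\varphi$ be supported in $[-R,R]^{n+1}$, and divide this cube into $M^{n+1}$ equal cubes $K_i$ with centres $(a_i,b_i)$. Fix $x$ and put $G(a,b):=\tanh(a\cdot x+b)$. After reflecting some coordinates, $G$ is nondecreasing in each coordinate. Its oscillation on $K_i$ is then the difference of its values at the highest and lowest corners. These differences telescope along each diagonal chain of cubes, with a sum of at most $2$, and there are at most $(n+1)M^n$ chains. Therefore
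\[
\Bigl|F_\varphi(x)-\sum_i\Bigl(\int_{K_i}\varphi\Bigr)\tanh(a_i\cdot x+b_i)\Bigr|
\le\frac{2(n+1)(2R)^{n+1}\sup|\varphi|}{M}.
\]
The right-hand side does not depend on $x$ and tends to $0$ as $M\to\infty$.
\end{proof}

The next proof is the argument of \cite{HIIS20}, with a sphere in place of the two points $\pm\infty$. Its last part is the classical injectivity of the hemispherical transform on odd measures (see \cite{Rubin99}).

\begin{lemma}\label{lem:odd}
If $g\in{\rm C}(B)$ and $g(v)+g(-v)$ is constant on $S^{n-1}$, then $g\in\cR$.
\end{lemma}

\begin{proof}
Constants belong to $\cR$, so we may assume that $g$ is odd on $S^{n-1}$. Let $\mu$ be a finite signed Borel measure on $B$ that annihilates every $F_\varphi$. By Lemma \ref{lem:avg} and the Hahn--Banach and Riesz theorems, it suffices to show that $\int g\,d\mu=0$. Let $\mu_0$ and $\mu_\infty$ be the restrictions of $\mu$ to $\R^n$ and $S^{n-1}$, and put
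\[
T(a,b):=\int\tanh(a\cdot x+b)\,d\mu_0(x),\qquad H(a):=\int{\rm sgn}(a\cdot v)\,d\mu_\infty(v).
\]
Fubini's theorem gives $T(a,b)+H(a)=0$ almost everywhere. Since $T$ is continuous, for almost every $a$ this holds for all $b$. Letting $b\to\pm\infty$, we obtain $H(a)\pm\mu_0(\R^n)=0$. Thus $\mu_0(\R^n)=0$, $H=0$ almost everywhere, and $T=0$ everywhere.

We first deal with $\mu_0$, as in \cite{Cybenko89}. Letting $\lambda\to\infty$ in $T(\lambda a,\lambda b)=0$ gives $\int{\rm sgn}(a\cdot x+b)\,d\mu_0(x)=0$ for all $a$ and $b$. Hence the image of $\mu_0$ under each linear form is zero. So the Fourier transform of $\mu_0$ vanishes, and $\mu_0=0$.

Next, integrate $H$ against the Gaussian measure with mean $tu$ and identity covariance, where $t\in\R$ and $u\in\R^n$. This gives
\[
\int{\rm erf}\bigl(t\,u\cdot v/\sqrt2\bigr)\,d\mu_\infty(v)=0.
\]
All odd Taylor coefficients of the entire function ${\rm erf}$ are nonzero, so $\int(u\cdot v)^j\,d\mu_\infty(v)=0$ for all $u$ and all odd $j$. The $j$-th powers of linear forms span the homogeneous polynomials of degree $j$. Thus $\mu_\infty$ annihilates the odd polynomials, and hence all odd continuous functions on $S^{n-1}$. It follows that $\int g\,d\mu=0$.
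\end{proof}

To pass from $B$ to $\A$, we use an induction on $\dim L(\xi)$. For $f\in\cS$ and $0\le k\le n$, put
\[
\delta_k(f):=\sup\{|f(\xi+x)-f(\xi)|\,:\,\dim L(\xi)\le k,\ x\in\R^n\}.
\]
Then $\delta_0(f)=0$, since $\xi+x=\xi$ when $L(\xi)=\{0\}$. At the other end, $\delta_n(f)=\sup f-\inf f$.

\begin{lemma}\label{lem:radial}
For $h\in\cS$ and $\ve>0$, there is $g\in\cR\cap{\rm C}(B)$ with
\[
\|h-g\|\le\delta_{n-1}(h)+\tfrac14\beta(h)+2\ve.
\]
\end{lemma}

\begin{proof}
Put $\delta:=\delta_{n-1}(h)$. For $v\in S^{n-1}$, any two of the points $\omega v+x$ are translates of each other, and $L(\omega v+x)=v^\perp$. By Lemma \ref{lem:p}, the oscillation of $h$ on each fibre of $p$ is therefore at most $\delta$. For $z\in B$, choose $c_z$ with $|h-c_z|\le\delta/2$ on $p^{-1}(z)$. The set
\[
U_z:=B\setminus p\bigl(\{\xi\in\A:|h(\xi)-c_z|\ge\delta/2+\ve\}\bigr)
\]
is an open neighbourhood of $z$. Combining the constants $c_z$ by a partition of unity subordinate to a finite subcover, we obtain $g_0\in{\rm C}(B)$ with $|h-g_0\circ p|\le\delta/2+\ve$ on $\A$.

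There is a constant $c$ such that $|\frac12(h(\xi)+h(-\xi))-c|\le\frac14\beta(h)$ whenever $L(\xi)=\{0\}$. Every $v\in S^{n-1}$ is the image of such a point $\xi$, and then $p(-\xi)=-v$. Hence $e(v):=\frac12(g_0(v)+g_0(-v))-c$ satisfies
\[
|e(v)|\le\delta/2+\ve+\tfrac14\beta(h).
\]
Extend $e$ continuously to $B$ without increasing its supremum norm, and put $g:=g_0-e$. Then $g(v)+g(-v)=2c$ on $S^{n-1}$, so $g\in\cR$ by Lemma \ref{lem:odd}. The estimate follows by adding the two bounds.
\end{proof}

These lemmas apply with any nonzero subspace $E$ in place of $\R^n$. Let $P_E$ be the orthogonal projection onto $E$. Since $a\cdot x=(P_Ea)\cdot x$ for $x\in E$, the astral space $\A(E)$ of $E$ can be identified with the closure of $E$ in $\A$. For $\zeta\in\A(E)$, the subspace of finite coordinates computed inside $E$ is $E\cap L(\zeta)=L(\xi_E\dotplus\zeta)$. The projection $P_E$ extends continuously to a map $\A\to\A(E)$, which forgets the coordinates $a\notin E$.

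\begin{lemma}\label{lem:step}
Let $f\in\cS$, $1\le k\le n$ and $\ve>0$. There is $g\in\cR$ with
\[
\delta_k(f-g)\le2\delta_{k-1}(f)+\tfrac52\Delta(f)+4\ve.
\]
\end{lemma}

\begin{proof}
Put $\delta:=\delta_{k-1}(f)$ and $\Delta:=\Delta(f)$. By the Stone--Weierstrass theorem, there is a polynomial $\Phi$ in finitely many functions $\tanh(a_1\cdot x),\dots,\tanh(a_m\cdot x)$ with $\|f-\Phi\|\le\ve$. Let $\mathcal E$ be the finite, possibly empty, family of $k$-dimensional subspaces spanned by some of the $a_j$.

Fix $E\in\mathcal E$, and define a continuous function on $\A(E)$ by
\[
h_E(\zeta):=f(\xi_E\dotplus\zeta).
\]
Then $\delta_{k-1}(h_E)\le\delta$, where the left-hand side is computed in $E$. To estimate $\beta(h_E)$, note that $\xi_E$ and $-\xi_E$ have the same $L$ and the same $q$. With $c:=f(\xi_E)-f(-\xi_E)$, we therefore have
\[
|f(\xi_E+x)-f(-\xi_E+x)-c|\le\alpha(f)\quad(x\in\R^n).
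\]
Letting $x\to-\zeta$, we see that $h_E(\zeta)+h_E(-\zeta)$ differs by at most $\alpha(f)$ from
\[
f(\xi_E\dotplus\zeta)+f\bigl(-(\xi_E\dotplus\zeta)\bigr)+c.
\]
It follows that $\beta(h_E)\le\beta(f)+2\alpha(f)\le3\Delta$. Lemma \ref{lem:radial}, applied in $E$, gives a function $g_E$ with
\begin{equation}\label{eq:gE}
\sup_E|h_E-g_E|\le\delta+\tfrac34\Delta+2\ve.
\end{equation}
It is continuous on the radial compactification of $E$, and $g_E\circ P_E\in\cR$. Put
\[
g:=\sum_{E\in\mathcal E}g_E\circ P_E.
\]

Now let $\dim L(\xi)\le k$ and $x\in\R^n$, and write $Du:=u(\xi+x)-u(\xi)$ for $u\in\cS$. If $E\in\mathcal E$ and $E\ne L(\xi)$, then $E\not\subset L(\xi)$. So $P_E\xi$ is a point at infinity of $\A(E)$, and the last assertion of Lemma \ref{lem:p} gives
\begin{equation}\label{eq:noint}
D(g_E\circ P_E)=0.
\end{equation}
Thus the corrections for different subspaces do not interact, however many there are. We distinguish three cases.

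If $\dim L(\xi)<k$, then $Dg=0$ by \eqref{eq:noint}, and $|Df|\le\delta$.

Suppose that $L(\xi)=E\in\mathcal E$, and put $y:=q(\xi)=P_E\xi$. The points $\xi$ and $\xi_E+y$ have the same $L$ and the same $q$, and $\xi_E+y+x=\xi_E+y+P_Ex$. Hence $Df$ differs by at most $\Delta$ from $h_E(y+P_Ex)-h_E(y)$. By \eqref{eq:noint}, $Dg=g_E(y+P_Ex)-g_E(y)$. Now \eqref{eq:gE} gives $|D(f-g)|\le2\delta+\frac52\Delta+4\ve$.

Finally, suppose that $\dim L(\xi)=k$ and $L(\xi)\notin\mathcal E$. Again $Dg=0$. The vectors $a_j$ that lie in $L(\xi)$ do not span it, so some nonzero $w\in L(\xi)$ is orthogonal to all of them. Put $\xi':=\xi\dotplus\omega w$. Then $\dim L(\xi')=k-1$, and $\la a_j,\xi'\ra=\la a_j,\xi\ra$ for every $j$. Consequently $D\Phi=\Phi(\xi'+x)-\Phi(\xi')$, and
\[
|Df|\le|f(\xi'+x)-f(\xi')|+4\ve\le\delta+4\ve.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:RT}
For $f\in\cS$ we have $\frac14\Delta(f)\le{\rm dist}(f,\cR)\le2^{n+1}\Delta(f)$. In particular, $\cR=\cT$.
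\end{lemma}

\begin{proof}
Consider a ridge function $\psi(a\cdot x)$. In (A), both sides vanish if $a\notin L(\xi)$, and they agree if $a\in L(\xi)$ because then $\la a,\xi\ra=\la a,\eta\ra$. In (B), both sides equal $\psi(\infty)+\psi(-\infty)$ if $a\ne0$, and $2\psi(0)$ if $a=0$. Since $\Delta$ is a seminorm bounded by $4\|\cdot\|$, it vanishes on $\cR$. Thus $\Delta(f)=\Delta(f-g)\le4\|f-g\|$ for $g\in\cR$, which is the lower bound.

Put $m_k:=\inf_{g\in\cR}\delta_k(f-g)$. Applying Lemma \ref{lem:step} to the functions $f-g$, we get $m_k\le2m_{k-1}+\frac52\Delta(f)$. As $m_0=0$, it follows that $m_n\le\frac52(2^n-1)\Delta(f)$. Since $\cR$ contains the constants, ${\rm dist}(f,\cR)=m_n/2\le2^{n+1}\Delta(f)$.
\end{proof}

It remains to bring in the activation. The following one-dimensional lemma is again proved in the manner of \cite{Cybenko89,HIIS20}.

\begin{lemma}\label{lem:1d}
Let $\sigma$ be as in Theorem \ref{thm:poly}, which includes the case \eqref{eq:asym}. Every $\psi\in{\rm C}(\Rb)$ is a uniform limit on $\R$ of two-layer networks. Consequently $\cR\subset\overline{\cX^1}$.
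\end{lemma}

\begin{proof}
Apply the difference operator $u\mapsto u(\cdot+1)-u$ to $\sigma$ exactly $\deg(Q_+-Q_-)$ times. The result is a two-layer network $\sigma_1$ whose asymptotes are $Q$ and $Q+c$, for a polynomial $Q$ and a constant $c\ne0$. Choose $d\ge\deg Q$, $d\geq 0$, and numbers $c_1,\dots,c_{d+1}$ with $\sum_jc_j=1$ and $\sum_jc_jj^i=0$ for $1\le i\le d$. Then $\sum_jc_j\sigma_1(jt)$ has the finite limits $Q(0)$ and $Q(0)+c$. After normalizing, we have a two-layer network $\tau\in{\rm C}(\Rb)$ with $\tau(-\infty)=0$ and $\tau(\infty)=1$.

Let a measure $\mu$ on $\Rb$ annihilate $1$ and all functions $t\mapsto\tau(\lambda(t-s))$ with $\lambda>0$ and $s\in\R$. Letting $\lambda\to\infty$ gives $\mu((s,\infty])=0$ whenever $s$ is not an atom of $\mu$. Together with $\mu(\Rb)=0$, this forces $\mu=0$. The Hahn--Banach theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:dist}]
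Put $\mathcal B_1:=\cR$ and $\mathcal B_\ell:=\cS$ for $\ell\ge2$. By Lemma \ref{lem:RT}, Theorem \ref{thm:main} states that $\overline{\cX^\ell}=\cH^\ell\oplus\mathcal B_\ell$.

We first show that
\begin{equation}\label{eq:dec}
\cX^\ell\subset\cH^\ell+\mathcal B_\ell.
\end{equation}
The finite maxima of finite minima of linear forms constitute a vector lattice, which therefore contains every $\cH^\ell$. Hence each $h\in\cH^\ell$ extends to a continuous map $\A\to\Rb$. By \eqref{eq:asym}, the function
\[
\Psi(t,y):=\sigma(t+y)-\sigma^\infty(t)
\]
extends continuously to $\Rb\times\R$, with $\Psi(\pm\infty,y)=s_\pm y+r_\pm$. For $h\in\cH^{\ell-1}$ and $g\in\cS$, we have
\[
\sigma\circ(h+g)=\sigma^\infty\circ h+\Psi(h,g)\in\cH^\ell+\cS.
\]
If $h$ is linear and $g$ is constant, then $\Psi(h,g)$ is a ridge function in $\cR$. This proves \eqref{eq:dec} by induction.

A bounded positively homogeneous function is zero, so the sum in \eqref{eq:dec} is direct. For the same reason, if $h_j+g_j$ converges uniformly, with $h_j\in\cH^\ell$ and $g_j\in\mathcal B_\ell$, then $h_j$ is eventually independent of $j$. Since $\mathcal B_\ell$ is closed, we obtain $\overline{\cX^\ell}\subset\cH^\ell\oplus\mathcal B_\ell$.

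For the converse, let $\psi:\R\to\R$ be uniformly continuous and a uniform limit of two-layer networks $\psi_j$. If $N_j\in\cX^{\ell-1}$ and $\|N_j-f\|\to0$, then $\psi_j\circ N_j\in\cX^\ell$ converges uniformly to $\psi\circ f$. Thus
\begin{equation}\label{eq:comp}
f\in\overline{\cX^{\ell-1}}\ \Longrightarrow\ \psi\circ f\in\overline{\cX^\ell}.
\end{equation}
Since $\sigma-\sigma^\infty$ is bounded, $\sigma(\lambda t)/\lambda\to\sigma^\infty(t)$ uniformly as $\lambda\to\infty$. So \eqref{eq:comp} applies to $\sigma^\infty$, and $\cH^\ell\subset\overline{\cX^\ell}$ by induction.

By Lemma \ref{lem:1d}, $\cR\subset\overline{\cX^1}$, and \eqref{eq:comp} applies to every $\psi\in{\rm C}(\Rb)$. Taking for $\psi$ a truncated exponential shows that $e^g\in\overline{\cX^2}$ for all $g\in\cR$. These functions span a unital algebra that separates the points of $\A$, so $\cS\subset\overline{\cX^2}$. Taking for $\psi$ a truncated identity then gives $\cS\subset\overline{\cX^\ell}$ for all $\ell\ge2$. This proves Theorem \ref{thm:main}.

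If $f\in\cS$, $N\in\cX^1$ and $\|f-N\|<\infty$, then $N$ is bounded, so $N\in\cR$ by \eqref{eq:dec}. As $\cR\subset\overline{\cX^1}$, the infimum in Theorem \ref{thm:dist} equals ${\rm dist}(f,\cR)$, and Lemma \ref{lem:RT} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Lemmas \ref{lem:RT} and \ref{lem:1d} give $\cX^1+\cT\subset\overline{\cX^1}$. If $N_j\in\cX^1$ converges uniformly to $f$, then for a fixed large $i$ the function $f-N_i$ is a uniform limit of the bounded networks $N_j-N_i$. It therefore suffices to show that every bounded $N\in\cX^1$ lies in $\cR$.

Write $N(x)=c+\sum_i\psi_i(a_i\cdot x)$, where the $a_i$ are nonzero and pairwise nonparallel, and each $\psi_i$ is continuous with polynomial asymptotes $Q_{i,\pm}$. Let $C$ be a component of the complement of the hyperplanes $a_i^\perp$, and let $\epsilon_i$ be the sign of $a_i\cdot x$ on $C$. The polynomial $\sum_iQ_{i,\epsilon_i}(a_i\cdot x)$ differs from $N$ by a bounded function on the open cone $C$. It is therefore bounded on $C$, and hence constant. For each $i$ there are two components that differ only in the $i$-th sign. Comparing them shows that $Q_{i,+}-Q_{i,-}$ is constant, so $\psi_i-Q_{i,+}\in{\rm C}(\Rb)$. Finally, $N(x)-\sum_i(\psi_i-Q_{i,+})(a_i\cdot x)$ is a bounded polynomial, hence a constant. Thus $N\in\cR$.
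\end{proof}

\begin{remark}
Let $n\ge3$, and let $\sigma$ satisfy \eqref{eq:asym}. The function $x_1/\sqrt{1+|x|^2}$ lies in $\overline{\cX^1}$. The following functions lie in $\overline{\cX^2}$ but not in $\overline{\cX^1}$.
\begin{enumerate}
\item The function $x_1^2/(1+|x|^2)$ satisfies (A), but has $\beta=2$.
\item The softmax probability $e^{x_1}/\sum_ie^{x_i}$ has $\beta=1$. Hence every two-layer network has error at least $1/4$.
\item For $n=3$, the function $x_1^2\tanh(x_3)/(1+|x|^2)$ satisfies (B). It also satisfies (A) at all points $\omega v+x$, which are the limits along straight rays. It violates (A) at the pair $\omega e_1\dotplus\omega e_2$, $\omega e_2\dotplus\omega e_1$. So it is not enough to test these conditions along rays.
\end{enumerate}
The function $\tanh(x_2-x_1^2)$ is not approximable at any depth, because the points $te_1+(t^2+c)e_2$ have the same limit in $\A$ for all $c$ as $t\to\infty$.
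\end{remark}

\begin{remark}
By Theorem \ref{thm:main}, a bounded function that is approximable at some depth is approximable with two hidden layers. Likewise, two subsets of $\R^n$ are separated with a positive margin by some network if and only if their closures in $\A$ are disjoint, and two hidden layers then suffice. Indeed, \eqref{eq:dec} shows that every network extends to a continuous map $\A\to\Rb$, and the converse follows from Urysohn's lemma. For unbounded functions, the only further effect of depth is on the homogeneous part. For example, $\log\sum_ie^{x_i}-\max_ix_i\in\cS$. So for $\ell\ge2$, ReLU networks with $\ell$ hidden layers approximate $\log\sum_ie^{x_i}$ uniformly on $\R^n$ if and only if one of them computes $\max_ix_i$ exactly.
\end{remark}

\end{document}
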